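# Optimal weak-noise bounds of given degree for hyperbolic attractors with one unstable direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding weak noise to a chaotic system has been proposed as a way to stop unstable orbits from spoiling bounds on averages. We determine how much this can achieve when the degree of the storage function is limited. We treat dissipative polynomial systems with nondegenerate additive noise of strength $\varepsilon$. Their only attractor is uniformly hyperbolic with one unstable direction, and their remaining recurrence consists of finitely many hyperbolic orbits. Consider storage functions whose gradient is rational of degree $\varepsilon^{-\beta}$, where $0<\beta\le1/2$. As $\varepsilon\to0$, their best lower bound converges to the smallest average over those invariant measures on the attractor whose entropy is at least $2\beta$ times their positive Lyapunov exponent. This limit moves continuously from the deterministic bound to the physical average. With polynomial storage functions the limit instead jumps from one to the other at $\beta=1/2$. The limitations apply in particular to sum-of-squares programs. The matching constructions satisfy the pointwise bounding inequality, but we do not estimate the degree of sum-of-squares certificates for them.

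## 1 Introduction

Long-time averages in a dynamical system $\dot x=f(x)$ can be bounded without computing trajectories, by finding a storage function that satisfies a pointwise inequality. On a compact forward-invariant set, the best such bound equals the extremal average over all invariant measures [18]. This is a drawback when the system is chaotic. The average observed in practice is taken against the Sinai–Ruelle–Bowen (SRB) measure, whereas the bound must also hold for every unstable orbit inside the attractor.

Chernyshenko et al. [4] suggested removing those orbits with noise. For the stochastic system
$$dX=f(X)\,dt+\sqrt{2\varepsilon}\,\sigma\,dW,\qquad X\in\mathbb R^n, \tag{1.1}$$
put $\mathbf D=\sigma\sigma^T$ and $\mathcal GV=\varepsilon\nabla\cdot(\mathbf D\nabla V)+f\cdot\nabla V$. The stationary expectation $\langle\varphi\rangle_\varepsilon$ is at least $L$ if some $V$ of moderate growth satisfies
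$$\mathcal GV+\varphi-L\ge0\qquad\text{on }\mathbb R^n. \tag{1.2}$$

Fantuzzi, Goluskin, Huang and Chernyshenko [6] developed this idea using sum-of-squares (SoS) programming. Their lower bounds for the van der Pol oscillator deteriorated as $\varepsilon\to0$ when $V$ was a polynomial of fixed degree. They repaired this with the ansatz $V=\alpha\log(\varepsilon+\zeta)+P$, which has a boundary layer at a repelling fixed point and a rational gradient. They asked for a similar ansatz for saddles embedded in an attractor, and singled out chaotic attractors as the case of greatest interest [6, §§7.3, 8].

Related hierarchies, their convergence and their convergence rates have been studied for fixed problems [12, 13, 17]. Stochastic stability of hyperbolic attractors is classical [10]. These results do not describe what happens when the noise vanishes and the degree grows at the same time.

Here we find this joint limit for dissipative systems with nondegenerate noise and a single attractor, which is uniformly hyperbolic with one unstable direction. The precise assumptions are (A1)–(A3) below. We allow every storage function with a rational gradient of degree $d$, with arbitrary dependence on $\varepsilon$. If $d=\varepsilon^{-\beta}$ and $0<\beta\le1/2$, the best $L$ in (1.2) tends to
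$$\min\Big\{\int\varphi\,d\nu:\ h(\nu)\ge2\beta\,\lambda(\nu)\Big\}.$$
Here $\nu$ ranges over the invariant measures on the attractor, $h$ is the entropy and $\lambda$ is the positive Lyapunov exponent. Unless the deterministic bound was already tight, no ansatz of this kind gives tight bounds at degree $\varepsilon^{-\beta}$ with $\beta<1/2$. Boundary layers still help below this threshold, whereas polynomials do not.

The formula has a geometric meaning. For ergodic $\nu$, the ratio $h/\lambda$ is the dimension of $\nu$ along unstable curves [14]. Noise acts at the scale $\sqrt\varepsilon$, where $\nu$ occupies about $\varepsilon^{-h/(2\lambda)}$ intervals of such a curve. Removing $\nu$ takes a boundary layer in each of these intervals, and degree $d$ pays for about $d$ layers.

Section 2 states the results and §3 collects estimates on noisy trajectories. Section 4 shows that the formula cannot be beaten, and §5 shows that it is attained. Polynomials are treated in §6. Open questions and conclusions follow in §§7–8, and two constructions are deferred to the appendices.

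## 2 Bounds for chaotic systems with weak noise

Let $f$ and $\varphi$ be polynomial, let $\mathbf D$ be positive definite, and let $\Phi_t$ be the flow of $f$. We assume the following.

- **(A1)** Outside some ball, $x\cdot f(x)\le-c|x|^2$ with $c>0$.
- **(A2)** There is a transitive, uniformly hyperbolic attractor $\mathcal A$ whose unstable bundle $E^u$ is one-dimensional.
- **(A3)** The rest of the chain recurrent set consists of finitely many hyperbolic fixed points and periodic orbits, none of them attracting.

Let $\mathcal V_d$ be the set of functions $V$ on $\mathbb R^n$ such that $\nabla V=\mathbf P/Q$, where $\mathbf P$ and $Q>0$ are polynomial of degree at most $d$. This is the property that lets one clear denominators in (1.2) and, for fixed $Q$, obtain a semidefinite program. The class includes polynomials, rational functions without real poles, and sums of logarithms like the one in [6]. Define
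$$L_d(\varepsilon)=\sup_{V\in\mathcal V_d}\ \inf_{x\in\mathbb R^n}(\mathcal GV+\varphi),$$
and define $L^{\rm poly}_d(\varepsilon)$ likewise using polynomials of degree at most $d$. Each $V\in\mathcal V_d$ grows at most polynomially, as do its derivatives, and (A1) gives the stationary distribution finite moments. Hence $L^{\rm poly}_d\le L_d\le\langle\varphi\rangle_\varepsilon$.

Let $\mathcal M$ be the set of invariant probability measures on $\mathcal A$. On this compact convex set, $h$ is affine and upper semicontinuous, and $\lambda$ is affine, continuous and positive. Moreover $h\le\lambda$, with equality exactly at the SRB measure $\mu$ [3]. Put
$$F(\theta)=\min\Big\{\int\varphi\,d\nu:\ \nu\in\mathcal M,\ h(\nu)\ge\theta\lambda(\nu)\Big\},\qquad0\le\theta\le1. \tag{2.1}$$
Constrained problems of this type are familiar from multifractal analysis [2]. The value $F(0)$ is the best deterministic bound on the attractor, and $F(1)=\int\varphi\,d\mu$.

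The function $F$ is nondecreasing. It is left-continuous by compactness, and right-continuous because a minimizer can be mixed with a small amount of $\mu$.

**Proposition 1.** *Assume (A1)–(A3) and $\mathbf D\succ0$. If $d=d(\varepsilon)$ satisfies $\log d/\log(1/\varepsilon)\to\beta>0$, then*
$$\lim_{\varepsilon\to0}L_d(\varepsilon)=F\big(\min\{2\beta,1\}\big).$$

**Proposition 2.** *Under the same assumptions,*
$$\lim_{\varepsilon\to0}L^{\rm poly}_d(\varepsilon)=\begin{cases}F(0),&0<\beta<1/2,\\ F(1),&\beta>1/2.\end{cases}$$

Replacing $\varphi$ by $-\varphi$ gives the corresponding statements for upper bounds.

*Remark 1.* Suppose that $F(0)<F(1)$, as happens whenever some periodic orbit in $\mathcal A$ has a smaller average than $\mu$. Mixing $\mu$ with a fraction $c(1-\theta)$ of an unconstrained minimizer gives
$$F(1)-F(\theta)\ge c(1-\theta)\,[F(1)-F(0)].$$
Thus no $\beta<1/2$ gives a tight bound. By continuity, rational gradients attain every value between $F(0)$ and $F(1)$ at some $\beta<1/2$, where polynomials attain only $F(0)$.

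**Example: polynomial systems satisfying the assumptions.** Embed in $\mathbb R^n$ a closed three-manifold $M$ carrying a transitive Anosov flow. Choose a function $E\ge0$ that equals $\operatorname{dist}(x,M)^2$ near $M$ and $|x|^2$ far away, and that is Morse without local minima off $M$. Extend the Anosov field tangentially to the level sets of $E$, cut it off near $M$, and add $-\nabla E$.

The resulting smooth field satisfies (A1)–(A3), and (A2)–(A3) survive $C^1$-small perturbations [8]. Approximate it by a polynomial on $|x|\le3r_0$, with $r_0$ large, and add $-(|x|/2r_0)^{2k}x$ with $k$ large. This gives a polynomial example.

## 3 Noisy trajectories near the attractor

Throughout, $\varepsilon$ is small. The letters $c$ and $C$ denote positive constants that depend on neither $\varepsilon$ nor the storage function. Set
$$N=\tfrac12\log(1/\varepsilon),\qquad R=N^8\sqrt\varepsilon .$$
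We write $a\lesssim b$ if $a\le N^Cb$, and call a quantity *negligible* if it is $O(\varepsilon^k)$ for every $k$. For a function $g$, put $g_t(x)=\int_0^tg(\Phi_sx)\,ds$.

Fix a small compact neighbourhood $\mathcal T$ of $\mathcal A$ on whose boundary $f$ points inward. The following standard facts hold on a neighbourhood of $\mathcal T$.

**Invariant manifolds and expansion [3, 8].** Unstable manifolds lie in $\mathcal A$, and their arclength parametrizations are bounded in every $C^k$. Through each $x$ passes a local weak stable manifold. It is a graph $\zeta\mapsto\omega(\zeta)$ over a ball of fixed radius in a hyperplane $E^{cs}(x)$. The maps $\Phi_t\circ\omega$ are bounded in every $C^k$, uniformly in $x$ and $t\ge0$.

There is a Hölder function $\ell$ with $\lambda(\nu)=\int\ell\,d\nu$ and $\ell_t\ge ct-C$ such that
$$\|\nabla\Phi_t(x)\|\le Ce^{\ell_t(x)},\qquad|\nabla\Phi_t(x)v|\ge ce^{\ell_t(x)}|v|. \tag{3.1}$$
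The second inequality holds for *transverse* $v$, meaning that the angle between $v$ and $E^{cs}(x)$ is bounded below.

Our arcs will be pieces of unstable manifold, short segments normal to $E^{cs}$, and their forward images. All are uniformly transverse. A *unit arc* has length between 1 and 2.

If $|\Phi_tI|\le C$ for an arc $I$, then (3.1) gives $|\Phi_sI|\le Ce^{-c(t-s)}|\Phi_tI|$ for $s\le t$. Hence $g_t$ varies by $O(1)$ on $I$ for Hölder $g$, and $\Phi_t$ preserves ratios of lengths in $I$ up to a constant. We refer to this as *bounded distortion*.

**Shadowing [8].** Call $y(t)$ a $\delta$-path if $|y(t)-y(0)-\int_0^tf(y)\,ds|\le\delta$. Suppose that $\delta$ is small and that a $\delta$-path starts within $\delta$ of the midpoint of an arc $\gamma$ of length at least $C\delta$. Then some $z\in\gamma$ satisfies
$$|y(t)-\Phi_tz|\le C(1+t)\delta. \tag{3.2}$$
This is the Lipschitz shadowing lemma for flows. The factor $1+t$ absorbs the change of time, and the shadowing point has been slid along its weak stable manifold to $\gamma$.

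**Large deviations [11, 19].** For Hölder vector-valued $g$, the averages $g_t/t$ satisfy a large deviation principle with respect to volume. The rate at $a$ is $\min\{\lambda(\nu)-h(\nu):\int g\,d\nu=a\}$.

The same holds for arclength, uniformly over unit arcs (compare [16]). Indeed, by transitivity, boundedly many slides of bounded length along weak stable manifolds carry pieces of one unit arc onto a cover of any other. These slides change lengths by bounded factors and $g_t$ by $O(1)$. We use three consequences.

- **(L1)** Let $\nu\in\mathcal M$ and $\delta>0$, and let $t$ be large. On any unit arc, the points where $\varphi_t/t$ and $\ell_t/t$ are within $\delta$ of their $\nu$-averages have total length at least $e^{-t(\lambda(\nu)-h(\nu)+\delta)}$.
- **(L2)** If $L<F(1)$, the points of a unit arc where $\varphi_t\le Lt+2$ have total length at most $Ce^{-ct}$.
- **(L3)** If $g$ is Hölder and $\int g\,d\nu>h(\nu)$ on $\mathcal M$, then $\int e^{\ell_t-g_t}dx\le C$, the integral being over a neighbourhood of $\mathcal T$.

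**The diffusion.** Let $X^y(t)$ solve (1.1) from $y$. In probabilistic arguments we cut off $f$ and $\varphi$ outside a large ball. Call the noise *typical* if $|W(t)|\le N^2$ for $t\le N^2$. This fails with negligible probability, and it makes $X^y$ a $CN^2\sqrt\varepsilon$-path.

Suppose that $y$ is within $N^5\sqrt\varepsilon$ of the midpoint of an arc $\gamma$ of length $R$. By (3.2), for typical noise there is $z\in\gamma$ with
$$|X^y(t)-\Phi_tz|\le R\qquad(t\le N^2). \tag{3.3}$$

The time-one transition density satisfies
$$c\,\varepsilon^{-n/2}e^{-C|y'-\Phi_1y|^2/\varepsilon}\le p(y,y')\le C\varepsilon^{-n/2}. \tag{3.4}$$
This follows from the two-sided Gaussian bounds of [15, Theorem 1.2]. They are applied to $(X^y(t)-\Phi_ty)/\sqrt\varepsilon$, whose drift vanishes at zero and is uniformly Lipschitz. Killing the process when it leaves the large ball changes $p$ near $\mathcal T$ by $O(e^{-c/\varepsilon})$. The lower bound therefore survives killing when $|y'-\Phi_1y|\lesssim\sqrt\varepsilon$.

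We also need to linearize over long times, including for complex solutions.

**Lemma 1.** *Let $y,y'$ be paths in $\mathbb C^n$ that stay within $\rho\le N^{-3}$ of $\Phi_tx$ for $t\le T\le N^2$. Suppose that $\Delta=y-y'$ satisfies*
$$\Delta(t)=\Delta(0)+\int_0^t[f(y)-f(y')]\,ds+e(t),\qquad|e|\le\delta.$$
*Then*
$$|\Delta(t)-\nabla\Phi_t(x)\Delta(0)|\le Ce^{\ell_t(x)}\big(N^2\rho\,|\Delta(0)|+\delta\big).$$

*Proof.* The function $\tilde\Delta=\Delta-e$ solves the variational equation along $\Phi_tx$ with forcing $O(\delta+\rho|\tilde\Delta|)$. Let $m=\sup_te^{-\ell_t}|\tilde\Delta(t)|$. Duhamel's formula and (3.1) give
$$|\tilde\Delta(t)-\nabla\Phi_t\Delta(0)|\le Ce^{\ell_t}(\delta+T\rho m).$$
Since $T\rho\to0$, it follows that $m\le C(|\Delta(0)|+\delta)$. Substituting this back gives the claim. ∎

The next estimate says that noise spreads the state evenly along an arc once that arc has grown to unit length. Similar uses of shadowing underlie Kifer's proof of stochastic stability [10].

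**Lemma 2.** *Let $y$ and $\gamma$ be as in (3.3), and let $1\le t\le N^2$ with $|\Phi_t\gamma|\ge1$. Let $B$ be a closed set. Suppose that on each unit subarc of $\Phi_t\gamma$, the points within $2R$ of $B$ have total length at most $A$. Then*
$$\mathbb P\big(\text{typical noise},\ X^y(t)\in B\big)\lesssim A.$$

*Proof.* Cut $\Phi_t\gamma$ into unit arcs, and cut these into *cells* of length between $R/2$ and $R$. If the event occurs, the point $\Phi_tz$ of (3.3) lies in a cell that is within $2R$ of $B$ throughout. By bounded distortion, the preimages of all such cells have total length $O(AR)$.

Let $I$ be one such preimage and fix $z_0\in I$. Then $|I|\ge cRe^{-\ell_t(z_0)}$. If $z\in I$, the diffusion stays within $CR$ of the orbit of $z_0$ until time $t$.

Condition on the noise increments after time 1. The values of $X^y(1)$ for which the diffusion stays this close lie in a ball of radius $CR$. By Lemma 1 with $\delta=0$, they meet each line normal to $E^{cs}(\Phi_1z_0)$ in a set of diameter $O(Re^{-\ell_t(z_0)})$. By (3.4), their probability is $\lesssim e^{-\ell_t(z_0)}\le C|I|/R$. Summing over $I$ completes the proof. ∎

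By bounded distortion, the hypothesis $|\Phi_t\gamma|\ge1$ holds as soon as $\ell_t\ge N-1$ at one point of $\gamma$.

The dynamics away from $\mathcal A$ enter only through the following function, which is constructed in Appendix A.

**Lemma 3.** *Let $\Psi=e^{|x|^2}$, or let $\Psi=|x|^{2p}$ with $p$ a positive integer. There is a smooth function $H$, independent of $\varepsilon$, that vanishes near $\mathcal A$ and equals a positive multiple of $\Psi$ plus a constant outside a ball. It satisfies $\mathcal GH\le-\varepsilon(1+\Psi)$ outside $\mathcal T$, and the positive part of $\mathcal GH$ is negligible on $\mathcal T$.*

## 4 An obstacle to tight bounds

Fix $0<\theta<1$ and $L>F(\theta)$, and put $\psi=\varphi-L$. Suppose that $V\in\mathcal V_d$ satisfies (1.2). We will steer the diffusion along a trajectory on which $\psi$ has negative average. If $d$ is small, the trajectory can be chosen so that the steering hardly changes $V$, and this gives a contradiction.

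**A starting arc.** Take $H$ from Lemma 3 with $\Psi=e^{|x|^2}$, and choose $K$ with $\psi<K(1+\Psi)$. The function
$$u=K\varepsilon^{-1}H-V+\text{const}$$
tends to $+\infty$ at infinity and satisfies $\mathcal Gu<0$ outside $\mathcal T$. Its minimum is therefore attained in $\mathcal T$, and we choose the constant to make this minimum zero. Then
$$u\ge0\ \text{ and }\ \mathcal Gu\le C\ \text{ on }\mathbb R^n,\qquad u=\text{const}-V\ \text{ and }\ \mathcal Gu\le\psi\ \text{ near }\mathcal A. \tag{4.1}$$
Dynkin's formula, stopped on leaving the large ball, gives
$$\mathbb E[u(X^y(t));\text{ typical noise}]\le u(y)+Ct.$$

Start the diffusion at a minimum point of $u$. By (3.2), typical paths are within $N^5\sqrt\varepsilon$ of $\mathcal A$ after a time $O(N)$. There is thus a point $y_*$, within $N^5\sqrt\varepsilon$ of some $x_*\in\mathcal A$, at which $u(y_*)=O(N)$.

Let $\gamma$ be the unstable arc of length $R$ centred at $x_*$, and choose an integer $t_*=O(N)$ with $\ell_{t_*}\ge N$ on $\mathcal A$. If $C_0$ is large, then with probability at least $1/2$ the noise is typical and $X^{y_*}(t_*)$ lies in
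$$B=\{u\le C_0N\}.$$
By Lemma 2, there is a unit arc $\gamma_0\subset\Phi_{t_*}\gamma$ with
$$\big|\{x\in\gamma_0:\operatorname{dist}(x,B)\le2R\}\big|\ge N^{-C}. \tag{4.2}$$

**Steering.** Let $x\in\mathcal A$ be within $3R$ of a point $y_0\in B$, and put $x_j=\Phi_jx$. Given $y_j$, run the diffusion for unit time with typical noise. Project its endpoint along $E^u(x_{j+1})$ onto $x_{j+1}+E^{cs}(x_{j+1})$, and call the result $y_{j+1}$.

With $\xi_j=y_j-x_j$ and $\Pi$ the invariant projection onto $E^{cs}$,
$$\xi_{j+1}=\nabla\Phi_1(x_j)\Pi\xi_j+O\big(|\xi_j|^2+N^2\sqrt\varepsilon\big).$$
The maps $\nabla\Phi_t$ are bounded on $E^{cs}$. So for $j\le N^2$, whichever typical noises are used, the points before and after projection lie within $C_1R$ of $x_j$, for a fixed $C_1$.

Let $w=\min\{u,N^2\}$, let $e^u$ be a unit vector in $E^u$, and define
$$J(x)=R^{1-n}\int_{|y-x|\le C_1R}|e^u(x)\cdot\nabla w(y)|\,dy.$$
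The projection changes $w$ by at most the integral of $|e^u\cdot\nabla w|$ along a chord of this ball. By (3.4) and Fubini's theorem, the expected change is $\lesssim J(x_{j+1})$. Combining this with (4.1) and Dynkin's formula gives
$$\mathbb E[w(y_{j+1});\text{ typical noise}]\le u(y_j)+\psi_1(x_j)+CR+N^CJ(x_{j+1}).$$

Suppose that $k=O(N)$ and that $J(x_j)\le\varepsilon^c$ for $1\le j\le k$. At each step, choose a typical noise for which $w(y_{j+1})$ is at most its conditional mean. Inductively $w(y_j)=O(N)$, so $w(y_j)=u(y_j)$. Summing the inequalities and using $u\ge0$, we find
$$\psi_k(x)\ge-C_0N-o(1). \tag{4.3}$$

**A Cantor set of trajectories.** We now produce many points that violate (4.3). Mixing a minimizer in (2.1) with $\mu$ gives a measure $\nu$ with $h(\nu)>\theta\lambda(\nu)$ and $\int\psi\,d\nu<0$.

Fix a small $\delta>0$ and then a large integer $b$. Divide $\gamma_0$ into $b$ equal arcs, divide each of these into $b$ equal children, and so on. For such a $b$-adic arc $I$, let $t(I)$ be the first time at which $|\Phi_tI|\ge1$. On a child $I'$ of $I$, bounded distortion gives $\ell_{t(I')}-\ell_{t(I)}=\log b+O(1)$.

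Apply (L1) to $\Phi_{t(I)}I$ with time $T=\log b/(\lambda(\nu)+\delta)$. The points it provides meet at least
$$c\,b\,e^{-T(\lambda(\nu)-h(\nu)+\delta)}=c\,b^{h(\nu)/(\lambda(\nu)+\delta)}\ge b^\theta$$
children of $I$. For each such child, $t(I')-t(I)=T+O(\delta T+1)$. Therefore, throughout $I'$,
$$\psi_{t(I')}-\psi_{t(I)}\le T\int\psi\,d\nu+O(\delta T+1)\le-1.$$
Select $\lceil b^\theta\rceil$ of these children.

Define a probability measure $m$ on $\gamma_0$ as follows. Give equal mass to all arcs of the first generation whose length is at most $R$. From then on, split the mass equally among the selected children. By (4.2), the points within $3R$ of $B$ have $m$-measure at least $N^{-C}$.

On the support of $m$ we have $\psi_k\le CN-ck$ for all $k$. Fix an integer $k=O(N)$ for which this is less than $-2C_0N$. Every point in the support of $m$ then violates (4.3).

To reach a contradiction, we must make $J$ small along most of these trajectories. For an unstable arc $I$ divided into equal cells, let $\mathcal J(I)$ be the sum over the cells of the maximum of $J$. Suppose that, for some $r$ with $\varepsilon^{1/2-c}\le r\le1$,
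$$\mathcal J(I)\le\varepsilon^{c}(r/R)^\theta\quad\text{whenever }I\subset\Phi_j\gamma_0,\ \ 1\le j\le k,\ \ R\le|I|\le r. \tag{4.4}$$

Fix $j$, and partition $\gamma_0$ into maximal $b$-adic arcs $I$ with $|\Phi_jI|\le r$. Their images have length comparable to $r$. Each generation reduces mass by a factor of at least $b^\theta$. By bounded distortion, the preimage of a cell of $\Phi_jI$ therefore has mass at most $C(R/r)^\theta m(I)$. Summing over cells and arcs gives
$$\int J\circ\Phi_j\,dm\le C\varepsilon^c.$$
By Markov's inequality, $J(\Phi_jx)\le\varepsilon^{c/2}$ for all $j\le k$, except on a set of measure $O(N\varepsilon^{c/2})$. Some point in the support of $m$ has this property and is within $3R$ of $B$. It must satisfy (4.3), which is impossible. Thus **(4.4) cannot hold**.

**Counting oscillations.** The degree now enters. Along a polynomial curve $p(s)$ of degree $l$, the derivative of $V$ has a numerator of degree at most $(d+1)l$. On each interval of monotonicity, $w$ varies by at most $N^2$. Hence, for such curves near $\mathcal A$,
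$$\operatorname{Var}(w\circ p)\le CN^2dl. \tag{4.5}$$
Applying this to lines shows that $\int|\nabla w|\lesssim dR^{n-1}$ over any ball of radius $O(R)$ centred on $\mathcal A$.

Fix a large $l$. An unstable arc of length $\varepsilon^{1/l}$ is within $O(\varepsilon)$ in $C^1$ of its Taylor polynomial $p$ of degree $l$. If the point $x$ and the parameter $s$ belong to the same cell, then $x-p(s)$ and $e^u(x)-p'(s)$ are $O(R)$. Therefore
$$J(x)\le R^{1-n}\int_{|\xi|\le(C_1+2)R}\big|p'(s)\cdot\nabla w(p(s)+\xi)\big|\,d\xi+N^CRd.$$
Average over $s$ in the cell and sum over the cells of a subarc $I$. This gives
$$\mathcal J(I)\lesssim\operatorname*{mean}_{|\xi|\le(C_1+2)R}\operatorname{Var}_I\,w(p+\xi)+d\,|I|. \tag{4.6}$$

An arc of length at most 1 consists of $O(\varepsilon^{-1/l})$ such pieces, so (4.5) and (4.6) give $\mathcal J(I)\lesssim d\,\varepsilon^{-1/l}$. If $d\le\varepsilon^{-\beta}$ with $2\beta<\theta$, and $l$ is large, this is (4.4) with $r=1$. We have proved the following.

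**Proposition 3.** *Assume (A1)–(A3) and $\mathbf D\succ0$. If $2\beta<\theta<1$ and $d\le\varepsilon^{-\beta}$, then $\limsup_{\varepsilon\to0}L_d(\varepsilon)\le F(\theta)$.*

## 5 Bounds with many boundary layers

Now fix $0<\theta\le1$ and $L<F(\theta)$, and again put $\psi=\varphi-L$. We build a storage function that looks ahead along the trajectory until it has used up a budget of information. On trajectories of low entropy, it looks far enough ahead to see the effect of the noise. Smoothed symbolic words of logarithmic length play a similar role in Anantharaman's entropy bound for eigenfunctions [1].

**Measuring information.** By (2.1), the larger of $\int\psi\,d\nu$ and $\theta\lambda(\nu)-h(\nu)$ is positive on $\mathcal M$. Both functions are affine, bounded and lower semicontinuous. By the minimax theorem, some combination of them with positive weights has a positive minimum. There is thus $q>0$ such that
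$$g=\theta\ell+q\psi\qquad\text{satisfies}\qquad\int g\,d\nu\ge h(\nu)+c\quad\text{on }\mathcal M. \tag{5.1}$$
In particular, $g_t\ge ct-C$ near $\mathcal T$.

Fix a small $\eta>0$. Here and in Appendix B, the constants $c$ and $C$ do not depend on $\eta$, although the range of $\varepsilon$ does. Let $\kappa$ be a Lipschitz constant of the cut-off field $f$, and put
$$\tau=\eta N,\qquad\rho=e^{-4\kappa\tau}.$$
Orbits that start $O(\rho)$ apart stay $O(\rho^{3/4})$ apart for a time $\tau$. Also $R\ll\rho$, since $\eta$ is small.

Take a smooth partition of unity $\chi_a(x)=\chi((x-a)/\rho)$, with $\chi$ compactly supported, indexed by *letters* $a\in\rho\mathbb Z^n$. A letter near $\mathcal T$ carries three numbers $g_\tau(a)$, $\ell_\tau(a)$ and $\psi_\tau(a)$. Every other letter is assigned the numbers of one fixed letter near $\mathcal T$. For some constant $C_*$,
$$c\tau\le g_\tau(a),\ \ell_\tau(a)\le C_*\tau,\qquad|\psi_\tau(a)|\le C_*\tau.$$

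For a sequence of letters $\mathbf a=(a_0,a_1,\dots)$, define its *head* to be the initial word formed by those $a_j$ for which
$$\sum_{i<j}g_\tau(a_i)<\theta N\quad\text{and}\quad\sum_{i<j}\ell_\tau(a_i)\le N+C_*\tau.$$
The head has at most $C/\eta$ letters. Call $\mathbf a$ *regular* if $\psi_\tau(a_j)\ge0$ for every $a_j$ in the head with $\sum_{i<j}\ell_\tau(a_i)\ge N$. Let $S$ denote the shift.

**A storage function on words.** We claim that there is a constant $C_2$ such that, if $S^k\mathbf b$ is regular for all $k<m$, then
$$\sum_{k<m}\big[\psi_\tau(b_k)+C_2\eta\tau\big]\ge-CN. \tag{5.2}$$
To see this, remove terms from the right. Let $j$ be the last remaining index.

- If $\psi_\tau(b_j)\ge0$, remove that term.
- If $\psi_\tau(b_j)<0$ and $\sum_{i<j}\ell_\tau(b_i)<N$, stop. At most $C/\eta$ terms remain, and their sum is at least $-CN$.
- Otherwise, take the largest $k$ with $\sum_{k\le i<j}\ell_\tau(b_i)\ge N$, and remove the terms $k,\dots,j$.

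In the last case, $\sum_{k\le i<j}\ell_\tau(b_i)\le N+C_*\tau$, so the regularity of $S^k\mathbf b$ forces $\sum_{k\le i<j}g_\tau(b_i)\ge\theta N$. Since $q\psi=g-\theta\ell$, it follows that $\sum_{k\le i\le j}\psi_\tau(b_i)\ge-C\tau$. This block has at least $1/(C_*\eta)$ terms, so its contribution to (5.2) is non-negative if $C_2$ is large. The claim follows.

We now apply Mañé's construction from ergodic optimization [9]. Let $v(\mathbf a)$ be the infimum of the sums in (5.2), over all $m\ge0$ and all such $\mathbf b$ with the same head as $\mathbf a$. Then $v$ depends only on the head, and $-CN\le v\le0$.

The head of $\mathbf a$ without its first letter is an initial part of the head of $S\mathbf a$. So if $\mathbf a$ is regular, placing $a_0$ in front of a competitor for $v(S\mathbf a)$ gives a competitor for $v(\mathbf a)$. Hence
$$v(S\mathbf a)-v(\mathbf a)+\psi_\tau(a_0)\ge-C_2\eta\tau\qquad\text{for regular }\mathbf a. \tag{5.3}$$

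**Noise makes words regular.** Given the path $X^x$, draw the letters $a_i$ independently with probabilities $\chi_a(X^x(i\tau))$. Let $x\in\mathcal T$, and let $\gamma$ be the segment of length $R$ centred at $x$ and normal to $E^{cs}(x)$.

Suppose that the noise is typical and that regularity fails at index $j$. The point $z$ of (3.3) then has $\ell_{j\tau}(z)\ge N-1$, so $|\Phi_{j\tau}\gamma|\ge1$. Also $X^x(j\tau)$ lies in $\{\psi_\tau\le1\}$, and $\psi_\tau\le2$ within $2R$ of this set. By Lemma 2 and (L2),
$$\mathbb P(\mathbf a\text{ is not regular})\lesssim e^{-c\tau}. \tag{5.4}$$

**A storage function on state space.** Put $V_0(x)=\mathbb E\,v(\mathbf a)$, and let $P_t$ be the semigroup of the diffusion. Define
$$V_1=\frac1\tau\int_0^\tau\big[P_tV_0+(\tau-t)P_t\varphi\big]\,dt. \tag{5.5}$$
The Markov property gives $P_\tau V_0(x)=\mathbb E\,v(S\mathbf a)$. Therefore, on $\mathcal T$,
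$$\mathcal GV_1+\psi=\frac1\tau\,\mathbb E\Big[v(S\mathbf a)-v(\mathbf a)+\int_0^\tau\psi(X^x(t))\,dt\Big].$$
For typical noise the last integral is $\psi_\tau(a_0)+o(1)$. By (5.3) and (5.4),
$$\mathcal GV_1+\psi\ge-C_2\eta-o(1)\qquad\text{on }\mathcal T. \tag{5.6}$$

Appendix B writes $V_1$ on $\mathcal T$, up to a negligible error, as a sum of at most $\varepsilon^{-\theta/2-C\eta}$ boundary layers along weak stable manifolds. It replaces each layer by a rational function of degree $\varepsilon^{-C\eta}$ and extends the inequality to $\mathbb R^n$. The outcome is as follows.

**Proposition 4.** *Assume (A1)–(A3) and $\mathbf D\succ0$. Let $0<\theta\le1$ and $L<F(\theta)$. There is a constant $C$ with the following property. For every small $\eta>0$ and all sufficiently small $\varepsilon$, some rational function $V$, with positive denominator and degree at most $\varepsilon^{-\theta/2-C\eta}$, satisfies $\mathcal GV+\varphi\ge L-C\eta$ on $\mathbb R^n$.*

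*Proof of Proposition 1.* Proposition 4 and the continuity of $F$ give $\liminf L_d\ge F(\min\{2\beta,1\})$. For $\beta<1/2$, the reverse inequality follows from Proposition 3 and continuity. For $\beta\ge1/2$, apply Proposition 4 to $-\varphi$ with $\theta=1$. This gives $\limsup L_d\le\limsup\langle\varphi\rangle_\varepsilon\le F(1)$. ∎

## 6 Bounds with polynomial storage functions

A rational function can concentrate its oscillations near a Cantor set. A polynomial of moderate size has to spread them out, and this accounts for the jump in Proposition 2.

**No gain below the threshold.** Let $V$ be a polynomial of degree $d\le\varepsilon^{-\beta}$, with $\beta<1/2$, that satisfies (1.2) for a fixed $L>F(0)$. Choose $\theta>0$ so small that $L>F(\theta)$, and keep the notation of §4. We will verify (4.4) with $r=\varepsilon^{\beta'}$, where $\beta<\beta'<1/2$.

We first need a crude bound on $u$. Put $R'=(C_1+3)R$. Suppose that $u\le A$ at some point within $R'$ of $x\in\mathcal A$. By Dynkin's formula and the lower bound in (3.4), the mean of $u$ over the ball of radius $R'$ about $\Phi_1x$ is at most $e^{N^C}(A+1)$.

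Let $\gamma^+$ be the unstable arc of length $3R$ centred at $x_*$. Starting from $y_*$ and iterating $O(N)$ times, we obtain
$$\operatorname*{mean}_{|y-x|\le R'}u(y)\le\exp(N^C)\qquad\text{for }x\in\Phi_{t_*+j}\gamma^+,\quad j\le k. \tag{6.1}$$
The arc $\Phi_{t_*+j}\gamma^+$ extends $\Phi_j\gamma_0$ by more than unit length at both ends.

Let $I$ be as in (4.4). Let $p$ be the Taylor curve of §4 on the arc of length $\varepsilon^{1/l}$ with the same centre as $I$, where $\beta+1/l<\beta'$. For each $\xi$, the function $U(s)=u(p(s)+\xi)$ is a non-negative polynomial of degree at most $dl$ on this interval. By (6.1) and Markov's inequality, $\int U\,ds\le\exp(N^C)$ for all but a fraction $\varepsilon$ of the $\xi$ in (4.6).

Consider one of the remaining $\xi$. The inequalities of Nikolskii and Bernstein–Walsh give $|U|\le\exp(N^C)$ on the complex disc of radius $\varepsilon^{1/l}/(dl)$ about the centre of $I$. This radius exceeds $4r$. A Taylor polynomial $\tilde U$ of degree $\lesssim1$ therefore approximates $U$ to within 1 in $C^1(I)$. It follows that
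$$\operatorname{Var}_I\min\{U,N^2\}\le|I|+\int_I|\tilde U'|\,\mathbf 1_{\{-1\le\tilde U\le N^2+1\}}\,ds\lesssim1.$$
By (4.5), the exceptional $\xi$ contribute $\lesssim\varepsilon d$ to (4.6). Since $dr\le1$, we get $\mathcal J(I)\lesssim1$, which implies (4.4). This contradiction proves that $\limsup L^{\rm poly}_d\le F(0)$.

**Attaining the two limits.** Suppose first that $L<F(0)$. By the duality theorem of [18], there is a fixed smooth, compactly supported $V_2$ with $f\cdot\nabla V_2+\varphi>L$ on $\mathcal T$. In this case put $\beta_0=0$. If instead we are given $L<F(1)$, take the function $V_2$ of (B.3) with $\theta=1$, and put $\beta_0=1/2+C\eta$.

In either case $V_3=V_2-\varepsilon^{-5}H$ satisfies (B.4). It is the sum of a polynomial of fixed degree and a function $V_4$ supported in a fixed ball $|x|\le r_0$, with $\|V_4\|_{C^m}\le C_m\varepsilon^{-5-m\beta_0}$. We take this ball to contain $\mathcal T$ and the ball in (A1).

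Truncate the Chebyshev series of $V_4$ on $[-3r_0,3r_0]^n$ at degree $\varepsilon^{-\beta_0-\eta}$. This gives a polynomial $P$ with negligible $C^2$ error on the cube. Let $M$, of order $\varepsilon^{-\beta_0-\eta}$, bound the degree of $\mathcal GP$. Chebyshev's growth estimate along lines gives
$$|\mathcal GP|\le\varepsilon^{-C}(2|x|/3r_0)^M\qquad\text{for }|x|\ge3r_0.$$

The polynomial $V_5=(|x|/2r_0)^{4M}$ dominates this bound, and it is negligible in $C^2$ for $|x|\le r_0$. Since $\varepsilon M\to0$, (A1) gives $\mathcal GV_5\le-V_5$ for $|x|\ge r_0$. Replacing $V_4$ by $P-V_5$ thus gives a polynomial of degree $O(M)$ that proves the bound $L-C\eta$.

Since $\eta$ is arbitrary, $\liminf L_d^{\rm poly}$ is at least $F(0)$ for $\beta>0$ and at least $F(1)$ for $\beta>1/2$. Together with the preceding argument and $L^{\rm poly}_d\le L_d$, this proves Proposition 2. ∎

## 7 Future directions

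### 7.1 Sum-of-squares certificates

A SoS constraint is stronger than (1.2), so the limitations in §4 and §6 apply to every SoS program whose storage functions lie in the stated classes. Our constructions establish only the pointwise inequality. Artin's theorem gives a SoS certificate after multiplication by a further square, but we have not estimated the degree of that multiplier. Our denominators are also built from stable manifolds, and a practical method would need to find them by optimization.

### 7.2 Other attractors

The Lorenz attractor contains a fixed point and is not covered by (A2). Its trajectories can spend a time comparable to $N$ near that point, which may alter the formula. With several unstable directions, counting oscillations along curves no longer captures the geometry. Degenerate noise is also open, as is the behaviour of polynomials at $\beta=1/2$.

## 8 Conclusions

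For systems satisfying (A1)–(A3) with nondegenerate noise, we have found how far the boundary-layer approach of [6] can be taken at each power-law degree. Storage functions with rational gradients of degree $\varepsilon^{-\beta}$, for $0<\beta\le1/2$, give the bound obtained by discarding the invariant measures with $h/\lambda<2\beta$. Periodic orbits are removed at any positive exponent. The expensive obstacles are measures whose unstable dimension is close to one. They force the exponent $1/2$ for tight bounds, and beyond that exponent polynomials suffice.

## Appendix A. Construction of $H$

Conley's theorem, in its smooth form [5, 7], gives a function $E$ on a large absorbing ball with $f\cdot\nabla E<0$ off the chain recurrent set. By (A3), $E$ is a finite sum over attractor–repeller pairs. Each term takes the values 0 and 1 on its pair and decreases strictly along other orbits.

Compose each term with an increasing function that is flat at 0 and 1. All derivatives of $E$ then vanish on the chain recurrent set. Since $\mathcal A$ is the only attractor, we may assume that $E\ge0$ and that $E$ vanishes exactly on $\mathcal A$. By (A1), we may cut off $E$ far away and add a large increasing function of $|x|$, so that $E$ is a multiple of $\Psi$ outside a ball.

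Near each unstable orbit $\Gamma_i$ in (A3), take adapted normal coordinates $(\xi_u,\xi_s)$ and put $q_i=|\xi_u|^2-\delta|\xi_s|^2$. For small $\delta>0$ we have, near $\Gamma_i$,
$$f\cdot\nabla q_i\ge c|\xi|^2,\qquad\nabla\cdot(\mathbf D\nabla q_i)\ge c.$$
Cut off $q_i$ outside a small neighbourhood of $\Gamma_i$.

Choose $e_0>0$ with $\{E\le2e_0\}\subset\mathcal T$. Let $k(s)$ be a smooth function that vanishes for $s\le e_0$, has positive derivative for $s>e_0$, and is affine for large $s$. Take $k'(s)=e^{-1/(s-e_0)}$ on $(e_0,2e_0]$. For a large constant $K$, set
$$H=K\,k(E)-\sum_iq_i.$$

There are four regions to check.

- Near $\Gamma_i$, we have $\mathcal GH\le-c|\xi|^2-c\varepsilon+C\varepsilon|\xi|\le-c\varepsilon/2$.
- Outside a ball, (A1) gives $\mathcal GH\le-c\Psi$.
- On the rest of $\{E\ge2e_0\}$, we have $f\cdot\nabla H\le-1$ if $K$ is large.
- On $\{E\le2e_0\}$, we have $\mathcal GH\le-ck'(E)+C\varepsilon k''(E)$. This is positive only where $(E-e_0)^2\le C\varepsilon$, and there it is negligible.

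Multiplying $H$ by a large constant proves Lemma 3. ∎

## Appendix B. Construction of the rational storage function

We keep the notation of §5. The constants $C_m$ and $C_\eta$ may depend on $\eta$.

In (5.5), $P_tV_0(x)$ is the expectation of
$$\sum_{\text{heads }\mathbf a}v(\mathbf a)\prod_i\chi_{a_i}\big(X^x(t+i\tau)\big). \tag{B.1}$$
At most $C_\eta$ terms are nonzero at any point, and all times are $O(N)$. The noise is additive, so the $C^2$ norm of (B.1) is at most $\varepsilon^{-C}$ for every noise path. We may therefore restrict the expectations in (5.5) to typical noise. This changes $V_1$ negligibly in $C^2$, so (5.6) still holds.

**Dividing into layers.** Read a sequence of letters until the sum of $g_\tau$ first reaches $\theta N$ or the sum of $\ell_\tau$ first reaches $N-(C_*+4\kappa)\tau$. For each resulting word $\alpha=(\alpha_0,\dots,\alpha_{j-1})$, put
$$\Theta_\alpha(y)=\prod_{i<j}\chi_{\alpha_i}(\Phi_{i\tau}y).$$
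These functions form a partition of unity. Retain those whose supports meet $\mathcal T$.

For a retained word, choose $x\in\mathcal T\cap\operatorname{supp}\Theta_\alpha$, and put $T=j\tau$ and $r=e^{-\ell_T(x)}$. The stopping rule gives
$$g_T(x)\le\theta N+C\tau,\qquad r\ge c\sqrt\varepsilon/\rho. \tag{B.2}$$
Orbits from the support of $\Theta_\alpha$ stay within $C\rho^{3/4}$ of the orbit of $x$ until time $T$.

**Coordinates in a layer.** Fix an integer $l$, depending on $\eta$ but not on $\varepsilon$, with $\rho^{l/2}\le\varepsilon$. Let $\omega(\zeta)$ parametrize the weak stable manifold of $x$ as a graph in the direction of the unit normal $e$ to $E^{cs}(x)$. Let $\omega(t,\zeta)$ be the Taylor polynomial in $\zeta$, of degree $l$, of $\Phi_t\omega(\zeta)$.

Its coefficients are bounded, and $\partial_t\omega-f(\omega)=O(|\zeta|^{l+1})$. For complex $|\zeta|\le\rho^{1/2}$, it is thus a $\delta$-path with $\delta\lesssim\varepsilon$, and it stays within $C|\zeta|$ of $\Phi_tx$. Define
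$$Y(z)=\omega(0,\zeta)+rs\,e,\qquad z=(\zeta,s).$$
This is a polynomial bijection of $\mathbb R^n$. Its inverse $Z$ is polynomial of degree at most $l$, with coefficients $O(\varepsilon^{-1/2})$.

Compare the solution starting from $Y(z)$ with $\omega(t,\zeta)$. Lemma 1, (3.1) and (B.2) give the following three facts. For the first two, the hypothesis of Lemma 1 is maintained by continuity in $t$.

1. For complex $|z|\le\rho^{1/2}$ and typical noise, $X^{Y(z)}(t)$ stays within $C\rho^{1/2}$ of $\Phi_tx$ for $t\le T$.
2. For real $|z|\le\rho$, the deterministic orbit of $Y(z)$ stays within $C\rho$ of $\Phi_tx$ for $t\le T$.
3. On the support of $\Theta_\alpha$ we have $|Z|\le C\rho^{3/4}$. Indeed, $|\zeta|\le C\rho$ there, and the two paths differ at time $T$ by at least $c|s|-O(\rho)$.

**Counting the layers.** The box $Y(\{|z|\le\rho\})$ has volume at least $c\rho^nr$. By fact 2 and (B.2), we have $e^{\ell_T-g_T}\ge r^{-1}e^{-\theta N-C\tau}$ on this box. Fact 2 also shows that any point lies in at most $C_\eta$ boxes.

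By (5.1) we may apply (L3) for each of the at most $C/\eta$ values of $T$. The number of retained words is therefore at most
$$C_\eta\,\rho^{-n}e^{\theta N+C\tau}\le\varepsilon^{-\theta/2-C\eta}.$$

**Smoothness in a layer.** Let $z$ be real with $|z|\le\rho^{1/2}/2$, and let the noise be typical. Consider the letters in (B.1) at the point $Y(z)$ that are sampled before time $T$. By fact 1, their sums of $g_\tau$ and $\ell_\tau$ are $g_T(x)+O(\tau)$ and $\ell_T(x)+O(\tau)$.

One of these sums is within $O(\tau)$ of the threshold that ends a head. Each further letter adds at least $c\tau$ to both. Hence (B.1) involves only times up to $T+C\tau$.

For $t\le T$, Cauchy's estimates and fact 1 bound the $m$th derivatives in $z$ of $X^{Y(z)}(t)$ by $C_m\rho^{-m/2}$. The remaining time $C\tau$ costs a factor $C_me^{Cm\tau}$. The same bounds hold with zero noise, and so apply to $\Theta_\alpha$. Together with fact 3, this shows that
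$$G_\alpha=(\Theta_\alpha V_1)\circ Y$$
is supported in the unit ball and satisfies $\|G_\alpha\|_{C^m}\le C_mN\rho^{-Cm}$, with $C$ independent of $m$.

Writing $Z_\alpha$ for the coordinates of the layer $\alpha$, we obtain
$$V_2:=\sum_\alpha G_\alpha\circ Z_\alpha,\qquad\|V_2\|_{C^m}\le C_m\varepsilon^{-1-m(1/2+C\eta)}. \tag{B.3}$$
This function is supported in a fixed ball and equals $V_1$ near $\mathcal T$. For small $\eta$, we have $\|V_2\|_{C^2}\le\varepsilon^{-3}$.

Take $H$ from Lemma 3 with $\Psi=|x|^{2p}$, where $2p\ge2l+\deg f+\deg\varphi$. Then $V_3=V_2-\varepsilon^{-5}H$ satisfies
$$\mathcal GV_3+\psi\ge-C\eta\ \text{ on }\mathcal T,\qquad\mathcal GV_3+\psi\ge1+|x|^{2p}\ \text{ outside }\mathcal T. \tag{B.4}$$

**Rational approximation.** Substitute $z_i=\tan(\vartheta_i/2)$ in $G_\alpha$, and truncate its Fourier series in $\vartheta$ at degree $M=\lceil\rho^{-C-1}\rceil$. The result is a rational function of $z$, of degree at most $2nM$, with denominator $\prod_i(1+z_i^2)^M$. By the derivative bounds on $G_\alpha$, the error is negligible in $C^2(\mathbb R^n)$. Treat the compactly supported part of $H$ in the same way, in the original coordinates.

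Let $V$ be obtained from $V_3$ by these replacements. Then $|\mathcal G(V-V_3)|$ is at most a negligible multiple of $1+|x|^{2p}$. By (B.4), $\mathcal GV+\psi\ge-C\eta$ on $\mathbb R^n$.

Finally, $V$ is a sum of at most $\varepsilon^{-\theta/2-C\eta}$ rational functions with positive denominators, each of degree at most $\varepsilon^{-C\eta}$. The degree of a sum is at most the sum of the degrees. This proves Proposition 4. ∎
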